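\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\title{On the Number of Adjustments Needed to Reach a C-Degradation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric binary-input channel made of $m$ binary symmetric components is usually degraded by cutting the sorted components into $n$ cells and merging each cell. Jiao, Cheng, Tang and Xu gave a necessary condition for the cuts to maximize the capacity, and refined the Tal--Vardy degradation by moving one cut by one position until the condition holds. We determine the worst-case length of this refinement. For $n\geq4$ and $m\geq n^2$, we construct a channel on which it takes at least $nm^2/625$ steps when the step of largest capacity gain is always chosen. For $n\geq4$ and $m\geq4n$, we construct a channel on which some order takes at least $nm^2/320$ steps. Both bounds are optimal up to a constant factor, since no order takes more than $(n-1)(m-1)^2/2$ steps. Finally, a suitable order always finishes within $2(n-1)(m-n)$ steps, whereas letting a cut move by two positions admits exponentially long improving sequences.
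\end{abstract}

\section{Introduction}
The synthetic channels of a polar code \cite{Arikan} have too many outputs to be stored, so code constructions replace them by degradations with small alphabets. A symmetric binary-input discrete memoryless channel (BIDMC) is a mixture of binary symmetric channels (BSCs). The basic task is therefore to reduce $m$ BSCs to $n$ BSCs with little loss of capacity.

Tal and Vardy \cite{TV} do this by repeatedly merging the two adjacent components whose merger costs least. The resulting loss has the optimal worst-case power law \cite{KT}, but it need not be the minimum for a given channel. The minimum can be found by the dynamic program of Kurkoski and Yagi \cite{KY}, which Iwata and Ozawa \cite{IO} accelerated to $O(n(m-n))$ operations by means of a Monge property.

Jiao, Cheng, Tang and Xu \cite{JCTX} give a threshold condition that every cut of an optimal degradation satisfies, and call the degradations that meet it C-degradations. By their Corollary 3, a cut that violates the condition can be moved by one position with a gain in capacity. We call such a step an \emph{adjustment}. In their experiments, applying adjustments to the Tal--Vardy degradation recovers a substantial part of its gap to the optimum. They neither prescribe an order for the adjustments nor bound their number.

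The closest earlier results concern $k$-means clustering and local search. An adjustment is a boundary step of the single-point variant of $k$-means of Har-Peled and Sadri \cite{HS}, with relative entropy in place of squared distance. The polynomial upper bounds in \cite{HS} depend on the spread of the data, and the lower bound given there for $k$-means on a line is linear. Exponential lower bounds are known for $k$-means in the plane \cite{Vattani}. They are also known for the Hartigan--Wong method on a line \cite{MR}, where the order is adversarial and clusters need not be intervals. For objectives built from pairwise terms along a path, improving sequences have at most quadratic length if the variables are Boolean, but can be exponentially long with three values \cite{KCJ}.

We obtain the following results. First, for $n\geq4$ and $m\geq4n$, we construct a channel with $\Omega(nm^2)$ successive adjustments starting from its Tal--Vardy degradation. Second, and mainly, for $n\geq4$ and $m\geq n^2$ we force the same order of growth when the adjustment of largest gain is always chosen. This range contains the size $m=n^2+1$ used in \cite{JCTX} for Arikan transformations. At that size the refinement can take $\Omega(n^5)$ steps, although exact optimization costs $O(n^3)$ operations. Third, we prove a matching $O(nm^2)$ upper bound for all channels, starting cuts and orders. Finally, we give an order that needs only $O(nm)$ adjustments, and show that no polynomial bound holds for all orders if a cut may move by two positions.

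Section~\ref{pre} fixes the notation. Section~\ref{sim} shows that channels can simulate a simple system, called a chain, in which the examples of Section~\ref{low} are built. Section~\ref{up} contains the upper bound, and Section~\ref{mod} treats the two modifications. Two longer verifications are placed in the appendices.

\section{Preliminaries}\label{pre}
We use the notation of \cite{JCTX}. Write $\overline{\varepsilon}=1-\varepsilon$ and $[m]=\{1,\ldots,m\}$, and let $\mathrm{B}(\sigma)$ be the BSC with crossover probability $\sigma$. Up to equivalence, $\mathbb{B}_m^*$ consists of the channels
\[
Q=\sum_{i\in[m]}q_i\mathrm{B}(\sigma_i),\qquad 0\leq\sigma_1<\cdots<\sigma_m\leq1/2,
\]
which use $\mathrm{B}(\sigma_i)$ with probability $q_i>0$ and reveal $i$ to the receiver. We call $q_i\mathrm{B}(\sigma_i)$ \emph{particle} $i$. The capacity is $I(Q)=\sum_iq_if_c(\sigma_i)$, where $f_c(\sigma)=1+\sigma\log_2\sigma+\overline{\sigma}\log_2\overline{\sigma}$.

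Let $2\leq n<m$. Integers $1=k_0<k_1<\cdots<k_n=m+1$ divide $[m]$ into the \emph{cells} $[k_{j-1},k_j)$, and $k_1,\ldots,k_{n-1}$ are the \emph{cuts}. Let $p_j$ be the total weight of cell $j$, and let $\varepsilon_j$ be the weighted mean of its crossover probabilities. Then $\sum_jp_j\mathrm{B}(\varepsilon_j)$ is a \emph{$2n$-P$^+$-degradation} of $Q$. A \emph{Tal--Vardy degradation} is obtained from the $m$ singleton cells by merging two adjacent cells of least capacity loss until $n$ cells remain.

For $0<\varepsilon<\varepsilon'\leq1/2$, let
\begin{equation}\label{phi}
\phi(\varepsilon,\varepsilon')
=\frac{\ln(\overline{\varepsilon}/\overline{\varepsilon'})}{\ln(\overline{\varepsilon}\varepsilon'/(\overline{\varepsilon'}\varepsilon))}
=\frac{\int_\varepsilon^{\varepsilon'}ef_c''(e)\,de}{\int_\varepsilon^{\varepsilon'}f_c''(e)\,de},
\end{equation}
and put $\phi(0,\varepsilon')=0$. The second expression shows that $\phi$ is nondecreasing in both arguments.

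A \emph{shift} changes one cut by one and leaves all cells nonempty. It is \emph{upward across $i$} if $k_j$ goes from $i$ to $i+1$, and \emph{downward across $i$} if $k_j$ goes from $i+1$ to $i$. Its \emph{flanks} are $(a,c)=(k_{j-1},k_{j+1})$, so that
\begin{equation}\label{flank}
1\leq a<i,\qquad i+1<c\leq m+1.
\end{equation}
The \emph{gain} of a shift is the change in capacity. We denote it by $G_i(a,c)$ for the upward shift, so it is $-G_i(a,c)$ for the downward shift.

An \emph{adjustment} is an upward shift across $i$ made when $\phi(\varepsilon_j,\varepsilon_{j+1})\geq\sigma_i$, or a downward shift across $i$ made when $\phi(\varepsilon_j,\varepsilon_{j+1})\leq\sigma_i$. A \emph{C-degradation} is a P$^+$-degradation that admits no adjustment. The \emph{greedy procedure} performs an adjustment of largest gain until it reaches a C-degradation. Ties may be broken arbitrarily, both here and in the Tal--Vardy degradation.

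The next lemma combines the Monge property of \cite{IO} with Corollary 3 of \cite{JCTX}.

\begin{lemma}\label{monge}
The gain $G_i(a,c)$ is nondecreasing in $a$ and in $c$. Every adjustment has positive gain.
\end{lemma}
\begin{proof}
Transfer particle $i$ gradually from the right cell to the left cell. Let $e_L(x)<\sigma_i<e_R(x)$ be the two means after weight $x$ has been transferred. Adding weight at $\sigma_i$ to a cell of mean $e$ changes its contribution to the capacity at rate $f_c(e)+f_c'(e)(\sigma_i-e)$. The derivative of this rate in $e$ is $(\sigma_i-e)f_c''(e)$, and hence
\begin{equation}\label{gain}
G_i(a,c)=\int_0^{q_i}\!\int_{e_L(x)}^{e_R(x)}(e-\sigma_i)f_c''(e)\,de\,dx.
\end{equation}
The inner integral increases strictly with $e_L$ and with $e_R$. Raising $a$ raises $e_L$ and raising $c$ raises $e_R$, which proves the first claim.

Both means increase strictly with $x$, and by (\ref{phi}) the inner integral has the sign of $\phi(e_L,e_R)-\sigma_i$. For an upward adjustment it is nonnegative at $x=0$, so $G_i(a,c)>0$. For a downward adjustment it is nonpositive at $x=q_i$, so $G_i(a,c)<0$.
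\end{proof}

Our examples are first built in the \emph{quadratic model}. Here the particles are arbitrary real points $z_1<\cdots<z_m$ with positive weights, and $f_c(z)$ is replaced by $z^2$. The value of a partition is then $\sum_jp_j\varepsilon_j^2$, the threshold $\phi$ becomes the midpoint, and (\ref{gain}) holds with $2$ in place of $f_c''$.

\begin{lemma}\label{quad}
For every instance of the quadratic model with $m$ points, there is a channel in $\mathbb{B}_m^*$ that preserves every strict inequality between the values of two partitions into intervals, and every strict inequality between a particle and the threshold of two adjacent cells.
\end{lemma}
\begin{proof}
Normalize the weights and put $\sigma_i=1/4+\zeta z_i$. As $\zeta\to0^+$,
\[
f_c(1/4+\zeta z)=\alpha+\beta\zeta z+\kappa\zeta^2z^2+O(\zeta^3),\qquad\kappa>0.
\]
The first two terms contribute equally to all partitions. Also, (\ref{phi}) gives $\phi(1/4+\zeta z,1/4+\zeta z')=1/4+\zeta(z+z')/2+o(\zeta)$. There are finitely many inequalities, so any sufficiently small $\zeta$ works.
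\end{proof}

\section{Simulation of Chains by Symmetric BIDMCs}\label{sim}
A \emph{chain} consists of \emph{sites} $1,\ldots,n-1$ and two constants $x_0,x_n$. Each site has a real \emph{base} and a finite, possibly empty, list of \emph{beads} $(w,\tau)$. The \emph{weights} $w$ are positive, and the \emph{thresholds} $\tau$ are nondecreasing along the list.

A \emph{state} specifies an initial segment of each list, whose beads are said to be passed. A site is at its \emph{bottom} if no bead is passed, and at its \emph{top} if all are passed. The value $x_j$ of site $j$ is its base plus the weight of its passed beads. Its \emph{field} is
\[
F_j=x_{j-1}+x_{j+1}.
\]
In a \emph{move}, one site $j$ goes up over its next bead with gain $w(F_j-\tau)$, or down over its last passed bead with gain $w(\tau-F_j)$. The move is \emph{allowed} if its gain is positive. The chain is \emph{sharp} if $|F_j-\tau|>w$ for every state, every site $j$ and every bead $(w,\tau)$ of that site.

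\begin{lemma}\label{real}
Consider a sharp chain with $n-1$ sites and $b$ beads, and an initial state in which every site is at its bottom or top. Let $m=b+2n-1$. There is a channel $Q\in\mathbb{B}_m^*$ whose $2n$-P$^+$-degradations include one for each state, with the following properties.
\begin{enumerate}
\item Every Tal--Vardy degradation of $Q$ is the initial state.
\item The adjustments available at a state are exactly its allowed moves.
\item Any sequence of moves, allowed or not, with positive total gain increases the capacity.
\end{enumerate}
In particular, each step of the greedy procedure from a state is an allowed move of largest gain in the chain.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Channels with Long Sequences of Adjustments}\label{low}
Let $n\geq4$ and $\rho=\lfloor n/2\rfloor-1$, so that $\rho\geq n/5$. We number the sites $-\rho,\ldots,\rho$ and put the constants at $\pm(\rho+1)$. If $n$ is odd, the one remaining site has no beads and supplies the constant at $\rho+1$.

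For $j<0$ put $y_j=x_j$. For $j>0$ we describe site $j$ upside down: we put $y_j=-x_j$, reverse its list, and negate its thresholds and its field. The rules for moves are unchanged by this reflection, and the fields become
\begin{gather*}
F_0=y_{-1}-y_1,\qquad F_{-1}=y_{-2}+x_0,\qquad F_1=y_2-x_0,\\
F_{\pm d}=y_{\pm(d-1)}+y_{\pm(d+1)},\qquad2\leq d\leq\rho.
\end{gather*}

Both examples depend on positive integers $K$ and $S$. In both, site $0$ has base $0$ and $S$ beads $(1/(2S),1)$, so that $0\leq x_0\leq1/2$. Sites $\pm1$ have base $0$, and these three sites start at the bottom. In one \emph{round}, sites $\pm1$ take $K$ steps each in alternation, and site $0$ crosses all its beads after every step. The outer sites drive $\rho$ such rounds. Their alternating initial pattern follows the quadratic example for Boolean paths in \cite{KCJ}.

\begin{theorem}\label{some}
For $n\geq4$ and $m\geq4n$, there is a channel $Q\in\mathbb{B}_m^*$ that admits at least $nm^2/320$ successive adjustments starting from its Tal--Vardy degradation.
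\end{theorem}
\begin{proof}
Let $\Lambda=2K+1$. Give each of the sites $\pm1$ a list of $K$ beads $(2,0)$. For $2\leq d\leq\rho$, give sites $\pm d$ the base $-\Lambda^d$ and a single bead $(2\Lambda^d,0)$. Initially, let $y_{\pm d}=(-\Lambda)^d$ for $2\leq d\leq\rho+1$.

For $1\leq d\leq\rho$, the field $F_{\pm d}$ has the sign of $y_{\pm(d+1)}$, and its modulus is at least $\Lambda^{d+1}-\Lambda^{d-1}>2\Lambda^d$. The field $F_0$ is an even integer. So the chain is sharp, and each site other than $0$ may move in the direction given by the sign of its outer neighbor.

In round $r\in[\rho]$, sites $\pm2$ will have sign $(-1)^{r+1}$. If $r$ is odd, move sites $-1,1,-1,1,\ldots$ up until both are at the top. If $r$ is even, move sites $1,-1,1,-1,\ldots$ down until both are at the bottom. Each of these $2K$ moves switches $F_0$ between $0$ and $2$, and after each we let site $0$ cross all its beads.

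After round $r<\rho$, move sites $\pm(r+1),\pm r,\ldots,\pm2$, in this order, to the sign $(-1)^{r+2}$ of sites $\pm(r+2)$. This prepares the next round. Altogether we make at least $2\rho KS$ allowed moves.

Lemma~\ref{real} gives a channel with $m$ particles if $2K+S=M$, where
\[
M=m-2n-2\rho+3\geq m/4+5.
\]
Take $K=\lfloor M/4\rfloor\geq m/16$ and $S=M-2K\geq m/8$. Then $2\rho KS\geq nm^2/320$.
\end{proof}

The greedy procedure does not follow this sequence, because it makes the large gains at the outer sites first. We therefore insert very light beads at which a site must wait. Intermediate states of small gain were used for a similar purpose in \cite{KM}. Here the same light beads are reused in every round, so we also let the driving field decrease from round to round. The gain that releases the next round can then be placed between the gains of two consecutive rounds.

Let $\Lambda=100(\rho+K)$, $T=\Lambda^{\rho+3}$ and $h_d=\rho+2-d$. Let $\omega>0$ be small. Site $0$ is as above, and the other sites are as follows.
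\begin{enumerate}
\item Each of the sites $\pm1$ has the list $t_0,g_1,t_1,\ldots,g_K,t_K$. Each $g_i$ has weight $2$, and each \emph{timer} $t_i$ has weight $\omega$. The threshold of $g_i$ and of $t_i$ is $4i+4$ at site $-1$ and $4i+6$ at site $1$.
\item For $2\leq d\leq\rho$, sites $\pm d$ have base $-h_d\Lambda^d$ and the $2h_d$ beads
\[
\bigl(\Lambda^d,(l+\tfrac12)\Lambda^{d+1}\bigr),\qquad l=-h_d,\ldots,h_d-1.
\]
Each also has a \emph{latch}, which is a bead of weight $\omega\Lambda^2(h_d-\frac12)/T$. If $d$ is odd, the latch comes first and has threshold $-T$, and the site starts at the bottom. If $d$ is even, the latch comes last and has threshold $T$, and the site starts at the top.
\item The constants are $y_{\pm(\rho+1)}=(-\Lambda)^{\rho+1}$.
\end{enumerate}

\begin{lemma}\label{run}
For sufficiently small $\omega$, this chain is sharp. If allowed moves of largest gain are made from the initial state until none remains, then at least $2\rho KS$ moves are made, however ties are broken.
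\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{greedy}
For $n\geq4$ and $m\geq n^2$, there is a channel $Q\in\mathbb{B}_m^*$ on which the greedy procedure, started from the Tal--Vardy degradation, makes at least $nm^2/625$ adjustments, however ties are broken.
\end{theorem}
\begin{proof}
The number of beads is
\[
S+2(2K+1)+2\sum_{h=2}^{\rho}(2h+1)=S+4K+2(\rho+1)^2-6.
\]
So Lemma~\ref{real} gives a channel with $m$ particles if $4K+S=M$, where
\[
M=m-2(\rho+1)^2-(2n-7)\geq m-\frac{n^2}{2}-\frac{n^2}{7}\geq\frac{5m}{14}.
\]
Since $m\geq16$, we have $M\geq6$. Let $K$ be an integer nearest to $M/8$, and let $S=M-4K$. Both are positive, and
\[
KS=\frac{M^2}{16}-4\Bigl(K-\frac M8\Bigr)^2\geq\Bigl(\frac{25}{3136}-\frac1{256}\Bigr)m^2\geq\frac{m^2}{250}.
\]
By Lemmas~\ref{real} and~\ref{run}, the greedy procedure makes at least $2\rho KS\geq nm^2/625$ adjustments.
\end{proof}

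\section{An Upper Bound for All Orders}\label{up}
Fix $Q\in\mathbb{B}_m^*$, and call a shift \emph{improving} if its gain is positive. We shall mark some particles in such a way that no improving shift reduces the number of cells containing a mark. The idea comes from counting sign changes in cooperative tridiagonal systems \cite{Smillie}. The marks are chosen one after another, as in the shooting method of Max \cite{Max}.

Let $U_i$ and $D_i$ be the sets of pairs $(a,c)$ satisfying (\ref{flank}) for which $G_i(a,c)>0$ and $G_i(a,c)<0$, respectively. We order pairs componentwise. By Lemma~\ref{monge},
\begin{equation}\label{sep}
\text{no pair in $U_i$ is less than or equal to a pair in $D_i$.}
\end{equation}
A triple of integers $0\leq u<i<v\leq m+1$ is \emph{balanced} if
\begin{enumerate}
\item[(a)] no $(a,c)\in U_i$ satisfies $a\leq u$ and $c\leq v$, and
\item[(b)] no $(a,c)\in D_i$ satisfies $a>u$ and $c>v$.
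\end{enumerate}

\begin{lemma}\label{extend}
Every balanced triple occurs as three consecutive terms of a sequence $0=r_0<r_1<\cdots<r_{s+1}=m+1$ in which every three consecutive terms form a balanced triple.
\end{lemma}
\begin{proof}
Suppose that the sequence built so far ends with $u<i$, where $i\leq m$. Append the largest $v\in(i,m+1]$ for which (a) holds. It exists because $v=i+1$ qualifies by (\ref{flank}). If $v=m+1$, then (b) is vacuous. Otherwise, maximality gives a pair $(a,v+1)\in U_i$ with $a\leq u$, and (b) follows from (\ref{sep}).

Suppose next that the sequence begins with $i<v$, where $i\geq1$. Prepend the smallest $u\in[0,i)$ for which (b) holds. It exists because $u=i-1$ qualifies. If $u=0$, then (a) is vacuous. Otherwise, minimality gives a pair $(u,c)\in D_i$ with $c>v$, and (a) follows from (\ref{sep}). Repeating the two extensions completes the sequence.
\end{proof}

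Given such a sequence, call $r_1,\ldots,r_s$ the \emph{marks}, and let $N$ be the number of cells that contain a mark.

\begin{lemma}\label{count}
No improving shift decreases $N$. If $(u,i,v)$ are consecutive terms of the sequence, then an upward shift across $i$ with $a>u$ and $c>v$ increases $N$ by one. So does a downward shift across $i$ with $a\leq u$ and $c\leq v$.
\end{lemma}
\begin{proof}
A shift across an unmarked particle leaves $N$ unchanged. Let $i$ be a mark, with neighboring terms $u$ and $v$. The interval $[a,i)$ contains a mark exactly when $a\leq u$, and $[i+1,c)$ contains one exactly when $c>v$. The upward shift across $i$ therefore changes $N$ by
\[
\mathbf{1}\{a>u\}+\mathbf{1}\{c>v\}-1,
\]
and the downward shift changes it by the negative of this number. Conditions (a) and (b) exclude a change of $-1$ for improving upward and downward shifts, respectively. The remaining claims follow from the same formula.
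\end{proof}

\begin{theorem}\label{upper}
For $2\leq n<m$ and $Q\in\mathbb{B}_m^*$, every sequence of improving shifts, and hence every sequence of adjustments, has length at most $(n-1)(m-1)^2/2$.
\end{theorem}
\begin{proof}
Let $(a_0,c_0)$ be a minimal element of $U_i$. The triple $(a_0-1,i,c_0-1)$ satisfies (a) by minimality and (b) by (\ref{sep}). Extend it by Lemma~\ref{extend}. By Lemma~\ref{count}, the resulting $N$ never decreases, and it increases at every upward shift across $i$ whose flanks are at least $(a_0,c_0)$. Since $1\leq N\leq n$, there are at most $n-1$ such shifts.

Similarly, if $(a_0,c_0)$ is a maximal element of $D_i$, then $(a_0,i,c_0)$ is balanced. So there are at most $n-1$ downward shifts across $i$ whose flanks are at most $(a_0,c_0)$.

Every improving shift is counted in one of these ways. An antichain of pairs satisfying (\ref{flank}) has at most $\min\{i-1,m-i\}$ elements. The length is thus at most
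\[
2(n-1)\sum_{i\in[m]}\min\{i-1,m-i\}=2(n-1)\Bigl\lfloor\frac{(m-1)^2}{4}\Bigr\rfloor.\qedhere
\]
\end{proof}

Theorems~\ref{some}, \ref{greedy} and~\ref{upper} together determine the order of growth.

\begin{corollary}
Let $n\geq4$. The maximum length of a sequence of adjustments over all $Q\in\mathbb{B}_m^*$ is $\Theta(nm^2)$ for $m\geq4n$. For the greedy procedure it is $\Theta(nm^2)$ for $m\geq n^2$. The implied constants are absolute, and both statements hold whether the start is arbitrary or is the Tal--Vardy degradation.
\end{corollary}

\begin{rmk}
The hypothesis $n\geq4$ is needed. If $n\leq3$, every cut has a fixed flank, so its possible pairs of flanks are totally ordered. One minimal element of $U_i$ and one maximal element of $D_i$ then cover all its improving shifts across $i$, and the proof above gives the bound $8m$.

That proof uses only (\ref{sep}). Hence the bound on improving shifts holds for any objective that is a sum over cells and whose gains $G_i(a,c)$ are nondecreasing in $a$ and $c$. The quadratic model is one example.
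\end{rmk}

\section{Two Modifications of the Procedure}\label{mod}
The extra factor of order $m$ in Theorem~\ref{greedy} can be avoided by paying attention to directions instead of gains. The \emph{two-phase procedure} makes upward adjustments until none is available, and then downward adjustments until none is available.

\begin{theorem}\label{two}
For $2\leq n<m$, the two-phase procedure reaches a C-degradation from any start within $2(n-1)(m-n)$ adjustments. For some $Q\in\mathbb{B}_m^*$ and some start, every order needs at least $(n-1)(m-n)$ adjustments.
\end{theorem}
\begin{proof}
Since $j+1\leq k_j\leq m-n+j+1$, each phase has at most $(n-1)(m-n)$ steps. A downward adjustment raises no mean and hence no threshold, so it cannot enable an upward adjustment of another cut. Nor can it enable one of the same cut, because the reverse shift has negative gain. Thus no upward adjustment reappears in the second phase.

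For the lower bound, use Lemma~\ref{quad} with $z_i=3^i$ and weights $H^i$. As $H\to\infty$, the mean of each cell tends to its last point. If the cell to the right of a cut $k$ has at least two points, the limiting threshold is at least $(3^{k-1}+3^{k+1})/2>z_k$, so an adjustment is available. For large $H$, the only C-degradation therefore has $k_j=m-n+j+1$ for all $j\in[n-1]$. Now start from $k_j=j+1$.
\end{proof}

\begin{rmk}
With the same weights and $z_i=-3^{-i}$, we have $z_{k-1}<(z_{k-1}+z_l)/2<z_k$ for all $l\geq k$. For large $H$, all $\binom{m-1}{n-1}$ P$^+$-degradations are then C-degradations. So in the worst case the necessary condition of \cite{JCTX} excludes none of them.
\end{rmk}

One might try to escape poor C-degradations by permitting longer moves. The smallest such extension already destroys the polynomial bound of Theorem~\ref{upper}.

\begin{theorem}\label{exp}
For $n\geq2$ and $m=4n-3$, there is a channel $Q\in\mathbb{B}_m^*$ with a sequence of at least $2^{\lfloor n/2\rfloor}$ steps, starting from its Tal--Vardy degradation, in which every step moves one cut by at most two positions and increases the capacity.
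\end{theorem}
\begin{proof}
Take a chain with sites $1,\ldots,n-1$ and $x_0=x_n=0$. Site $j$ has base $-10^{-j}$ and two beads of weight $10^{-j}$. Their thresholds are $10^{-j}$ times $(-6,4)$ if $j$ is odd, and $10^{-j}$ times $(-4,6)$ if $j$ is even. With $l_j=10^jx_j\in\{-1,0,1\}$, we have
\[
10^jF_j=10l_{j-1}+l_{j+1}/10.
\]
So the chain is sharp, and every move that brings $l_j$ closer to $l_{j-1}$ is allowed. If $l_{j-1}=0$, the double move $-1\to1$ of an odd site has total gain at least $10^{-2j}(6-4-0.2)>0$. The same holds for the double move $1\to-1$ of an even site.

Let $\mathrm{Follow}(j)$ bring $l_j$ to $l_{j-1}$ by single moves, with two exceptions. An odd site at $-1$ with target $0$ goes $-1\to1\to0$, and an even site at $1$ with target $0$ goes $1\to-1\to0$. If $j<n-1$, call $\mathrm{Follow}(j+1)$ after each single or double move. Start with all sites at the bottom and call $\mathrm{Follow}(1)$.

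When an odd site $j$ goes $-1\to1\to0$, site $j+1$ goes $-1\to0\to1\to-1\to0$. This contains the step $-1\to0$ twice, so site $j+2$ goes $-1\to1\to0$ twice. By induction, site $2i+1$ does so at least $2^i$ times, using two steps each time. Take $i=\lfloor n/2\rfloor-1$ and apply Lemma~\ref{real}.
\end{proof}

\section{Conclusions}
The adjustments of \cite{JCTX} always reach a C-degradation within $O(nm^2)$ steps. For $n\geq4$, this order is attained from the Tal--Vardy degradation, by some sequence when $m\geq4n$ and by the greedy procedure when $m\geq n^2$. The two-phase procedure needs only $O(nm)$ steps.

Our examples use particles of very different weights. We do not claim that they are typical or that they arise from Arikan transformations. The exact worst-case order remains undetermined here for the greedy procedure when $m$ is much smaller than $n^2$, and for procedures that visit the cuts cyclically.

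\section{Appendices}
\subsection{Appendix A: Proof of Lemma~\ref{real}}
\begin{proof}
We work in the quadratic model with a small parameter $\delta>0$. The implied constants depend only on the chain. We use three kinds of points, $b+2n-1$ in total.
\begin{itemize}
\item For each $j\in[n]$, a \emph{heavy point} of weight $1$ lies at $2j-1$.
\item Each bead $(w,\tau)$ of site $j$ is a point of weight $\delta w$ within $O(\delta)$ of $2j$. Its exact position is given below.
\item Each site $j$ has an \emph{anchor} of weight $\delta$. It lies at $2j+1/4$ if the site is empty or starts at the bottom, and at $2j-1/4$ otherwise.
\end{itemize}
To a state we assign the partition whose cell $j$ consists of heavy point $j$, the anchors nearest to that point, the passed beads of site $j$, and the unpassed beads of site $j-1$. The mean of this cell is
\begin{equation}\label{mean}
\varepsilon_j=2j-1+\delta(x_{j-1}+x_j+c_j)+O(\delta^2).
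\end{equation}
The constant $c_j$ depends neither on the state nor on the exact positions of the beads. The formula also holds when a fraction of a bead has been passed.

Suppose that passing the bead $(w,\tau)$ takes $x_j$ from $X$ to $X+w$. We place this bead at
\[
z=2j+\frac\delta2(\tau+2X+w+c_j+c_{j+1}).
\]
These positions increase strictly along each list. Hence the cells are intervals, and every move is a shift. When $x_j=X+\xi$ with $0\leq\xi\leq w$, equation (\ref{mean}) gives
\begin{equation}\label{mid}
\varepsilon_j+\varepsilon_{j+1}-2z=\delta(F_j-\tau-w+2\xi)+O(\delta^2).
\end{equation}
By sharpness, for small $\delta$ this is nonzero and has the sign of $F_j-\tau$, both at $\xi=0$ and at $\xi=w$. So a move is an adjustment exactly when it is allowed. The threshold of cut $j$ is $2j+O(\delta)$, so no adjustment moves an anchor or a heavy point. This proves property 2.

By (\ref{gain}) and (\ref{mid}), the gain of the upward shift across $z$ is
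\[
\delta\int_0^w(\varepsilon_{j+1}-\varepsilon_j)(\varepsilon_j+\varepsilon_{j+1}-2z)\,d\xi
=2\delta^2w(F_j-\tau)+O(\delta^3).
\]
Thus the difference between the values of two states, divided by $2\delta^2$, tends to the total gain of any sequence of moves joining them. There are finitely many states, so property 3 holds for small $\delta$.

For property 1, note that merging cells of weights $p,p'$ and means $\varepsilon,\varepsilon'$ costs $pp'(\varepsilon-\varepsilon')^2/(p+p')$. Call the beads and the anchor of a site its \emph{group}. We claim that throughout the merging, every cell is of one of two types. A \emph{light} cell lies within one group. A \emph{heavy} cell consists of one heavy point and possibly some whole groups whose anchors are nearest to that point.

The claim holds initially. Suppose that it holds now and that more than $n$ cells remain. Then there is a light cell, so some merger costs $O(\delta)$. Merging two heavy cells costs $2+O(\delta)$ and is not chosen.

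Consider a light cell of weight $p$ that is not a whole group. It can be merged within its group at cost at most $p(1/16+O(\delta))$. Merging it with a heavy cell costs at least $p(9/16-O(\delta))$ and is not chosen.

Finally, let $W_j$ be the total bead weight of site $j$. The mean of its whole group is displaced from $2j$ toward the anchor by $1/(4+4W_j)+O(\delta)$. Merging the group with the heavy cell on that side is therefore strictly cheaper than merging it with the other. This proves the claim. When $n$ cells remain they are all heavy, and by the choice of the anchors they form the initial state.

All comparisons used above are strict, so Lemma~\ref{quad} transfers the three properties to a channel. If two moves from one state have gains $g>g'$, then undoing the second and making the first has total gain $g-g'>0$. The last assertion of the lemma now follows from properties 2 and 3.
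\end{proof}

\subsection{Appendix B: Proof of Lemma~\ref{run}}
\begin{proof}
Call timers and latches \emph{minor} beads and all other beads \emph{major}, and name moves accordingly. Choose $\omega$ so small that the minor beads have total weight less than $1/4$, and every minor move in every state has gain less than $1/(4S)$.

For $2\leq d\leq\rho$, define the \emph{level} $l_{\pm d}$ to be $-h_d$ plus the number of passed major beads. Then $y_{\pm d}$ is within $1/4$ of $l_{\pm d}\Lambda^d$. Initially
\[
l_{\pm d}=(-1)^dh_d,
\]
and we use the same formula for the constants at $d=\rho+1$.

We first describe the fields in an arbitrary state.
\begin{itemize}
\item The field $F_0$ is within $1/4$ of an even integer, so $|F_0-1|\geq3/4$.
\item The field $F_{\pm1}$ is within $3/4$ of $l_{\pm2}\Lambda^2$. The thresholds at these sites lie in $[4,4K+6]$, and $4K+7\leq\Lambda^2/8$. Hence $|F_{\pm1}-\tau|>2$.
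\item For $2\leq d\leq\rho$, the field $F_{\pm d}$ is within $\Lambda^d$ of $l_{\pm(d+1)}\Lambda^{d+1}$. So $|F_{\pm d}-\tau|>\Lambda^d$ for each major bead, and a major move is allowed exactly when it brings $l_{\pm d}$ closer to $l_{\pm(d+1)}$. Also $|F_{\pm d}|\leq T/\Lambda$, so a latch can be crossed only away from its starting end. We call this crossing \emph{opening} the latch.
\end{itemize}
Thus the chain is sharp. Every allowed major move has gain at least $3/(8S)$, and so takes precedence over every minor move.

We measure minor gains in units of $\omega\Lambda^2$. Opening a latch at site $\pm d$ has gain within $\rho/\Lambda<1/8$ of $h_d-1/2$. If $l_{\pm2}=l\neq0$, then site $\pm1$ may move only in the direction of the sign of $l$, and crossing a timer has gain within $1/8$ of $|l|$. Since $h_{d+1}=h_d-1$, these gains are strictly ordered as follows:
\begin{equation}\label{order}
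\text{timers with }|l|=h_d\ >\ \text{latches at }\pm d\ >\ \text{timers with }|l|=h_{d+1}.
\end{equation}
Moreover, the thresholds of distinct timers differ by at least $2$, while $|F_{-1}-F_1|\leq3/2$ if $l_{-2}=l_2=l$. In that case, of two available timers, the one with the smaller threshold has the larger gain if $l>0$, and the one with the larger threshold has the larger gain if $l<0$.

We show by induction that for each $r\in[\rho]$ the run reaches the following state.
\begin{enumerate}
\item Sites $\pm d$ with $d\geq r+1$ are in their initial states.
\item Sites $\pm d$ with $2\leq d\leq r$ have open latches and level $(-1)^{r+1}h_{r+1}$.
\item Site $0$ is at the bottom. Sites $\pm1$ are at the bottom if $r$ is odd and at the top if $r$ is even.
\end{enumerate}
For $r=1$ this is the initial state. In this state $l_{\pm2}=(-1)^{r+1}h_{r+1}$, and no major move is allowed. By (\ref{order}), no latch is opened while a timer remains to be crossed. Until then the sites $\pm d$ with $d\geq2$ do not move.

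If $r$ is odd, the timers are crossed in increasing order of threshold, and hence at sites $-1,1,-1,1,\ldots$. If $r$ is even, they are crossed in decreasing order, and hence at sites $1,-1,1,-1,\ldots$. After each of the first $2K$ timers, the only allowed major move is over the adjacent bead of weight $2$. This move switches $F_0$ between a value near $0$ and a value near $2$. Site $0$ then crosses all its $S$ beads before any further minor move is made. After the last two timers, sites $\pm1$ are at their opposite ends. Site $0$ has made $2KS$ moves and is again at the bottom.

Suppose that $r<\rho$. The largest gains now belong to the latches at $\pm(r+1)$, and one of these is opened. Major moves follow on that side, at the sites with distances $2,\ldots,r+1$ from the center. They stop exactly when each of these sites has the level of its outer neighbor, that is, when all have level $(-1)^{r+2}h_{r+2}$. This level is within the range of each site. Meanwhile sites $\pm1$ stay behind their end timers, and site $0$ does not move.

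The timer now available on that side has $|l|=h_{r+2}$, and no timer move is allowed on the other side. By (\ref{order}), the other latch at distance $r+1$ is opened next, and the same happens on its side. We have reached the state for $r+1$. All $\rho$ rounds therefore take place, and site $0$ makes at least $2\rho KS$ moves.
\end{proof}

\end{document}
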